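# Two-pulse phase resetting of Kuramoto ensembles: power-law and permanent memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-dimensional oscillator, the deviation from superposition of two weak phase resets dies out together with the amplitude perturbation left by the first pulse. We show that this law does not extend to collective rhythms. Our examples are infinite, noise-free Kuramoto-type ensembles with Lorentzian frequencies, whose mean field obeys the standard or the modified Stuart-Landau equation exactly. The first pulse is sinusoidal and is timed to leave the mean field on its limit cycle. The second, applied a time $\tau$ later, contains higher harmonics. In the standard case, the deviation linear in the second pulse has an explicit $\tau^{-4}$ tail, whose size does not depend on the strength of the first pulse. In the modified case, for suitable pulse shapes, it does not tend to zero. If the second pulse acts only on a suitable band of unlocked units, superposition fails at arbitrarily long intervals for pulses of fixed strength, even in the classical Kuramoto model.

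## I. Introduction

The phase response curve (PRC) predicts the effect of a pulse train if every pulse acts as it would on the limit cycle. Krishnan, Bazhenov and Pikovsky [1] calculated the error $\Delta$ of this prediction for two pulses of strengths $\varepsilon_0,\varepsilon_1$ separated by a time $\tau$. It is of order $\varepsilon_0\varepsilon_1e^{-\tau/t_a}$, where $t_a$ is the relaxation time of the amplitude, and it vanishes if the first pulse does not perturb the amplitude. Later theories of pulse trains [2] and of phase-amplitude reduction [3] have the same exponentially fading memory.

As Ref. [1] recalls, PRCs are also used for the collective mode of an ensemble. Collective one-pulse PRCs were calculated in [4,5] from the Ott-Antonsen equation [6], a planar oscillator for the mean field. It is natural to ask whether the two-pulse theory carries over as well.

The closest earlier work concerns echoes. Ott, Platig, Antonsen and Girvan [7] showed that an incoherent ensemble answers two pulses with delayed bursts of the mean field, provided that the second pulse contains higher harmonics. They noted that the Ott-Antonsen equation misses these bursts, which were later observed experimentally [8]. We use their mechanism, but above the synchronization threshold, where there is a collective phase to reset. Exponential relaxation in that regime is proved in [9] for perturbations analytic in the frequency. Non-sinusoidal pulses destroy this analyticity, so we establish the necessary convergence directly.

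In this paper we prove lower bounds on $\Delta$ for ensembles whose mean fields obey the two planar examples of [1]. We choose a sinusoidal first pulse after which the mean field has nothing to relax, so that the planar theory predicts $\Delta=0$ for every $\tau$. Section II treats a second pulse that acts equally on all units, to first order in its strength. Section III treats frequency-selective second pulses of fixed strength.

## II. Collective phase dynamics and the two-pulse correction

### A. Mean-field dynamics

Consider a continuum of phase oscillators,

$$
\dot\theta=\omega+V(Z)+K\,\mathrm{Im}(Ze^{-i\theta}),\qquad
Z=\int g(\omega)\int e^{i\theta}\rho_\omega(d\theta)\,d\omega .
\tag{1}
$$

Here $\rho_\omega$ is the phase distribution of the units with detuning $\omega$, and $g(\omega)=\gamma/[\pi(\omega^2+\gamma^2)]$. We assume $K>2\gamma>0$ and put $r=\sqrt{1-2\gamma/K}$. The common frequency $V$ is a smooth real function, positive on $|Z|=r$. A constant $V$ gives the classical Kuramoto model. We choose the time unit so that $Kr=1$. Then

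$$
\gamma=\frac{1-r^2}{2r},\qquad \Lambda:=\sqrt{1+\gamma^2}=\frac{1+r^2}{2r}.
$$

With $\dot\chi=V(Z)$, $w=e^{i(\theta-\chi)}$ and $H=KZe^{-i\chi}$, each unit obeys

$$
\dot w=i\omega w+\tfrac12(H-\bar Hw^2).
\tag{2}
$$

The flow $M_t(w;\omega)$ of (2) consists of Möbius maps [10]. For $\mathrm{Im}\,\omega\ge0$ it maps the closed unit disc into itself and depends holomorphically on $\omega$.

Let $\Pi_p$, $|p|\le1$, be the Poisson measure on the unit circle, with moments $\int w^k\,d\Pi_p=p^k$ for $k\ge0$. An automorphism $M$ of the disc carries $\Pi_p$ to $\Pi_{M(p)}$. Moreover,

$$
\int g(\omega)F(\omega)\,d\omega=F(i\gamma)
\tag{3}
$$

for bounded holomorphic $F$ in the upper half-plane. Hence states $\rho_\omega=\Pi_{p(\omega)}$ with holomorphic $p$ keep this form, and their mean field $Z=Re^{i\Theta}$ satisfies [6]

$$
\dot R=\tfrac K2R(r^2-R^2),\qquad \dot\Theta=V(Re^{i\Theta}).
\tag{4}
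$$

For $V$ proportional to $1-b(R/r)\cos\Theta+\alpha-\alpha(R/r)^2$ with $|b|<1$, this is the modified Stuart-Landau oscillator of [1], up to units. The standard oscillator has $b=0$. We write $\nu$ for the frequency of the cycle $R=r$ and $\Phi(R,\Theta)$ for the phase defined by its isochrons [11].

On the cycle we may take $H\equiv1$. The state of the ensemble is then $\Pi_{a(\omega)}$, where

$$
\lambda=\sqrt{1-\omega^2},\qquad a=i\omega+\lambda,\qquad a+1/a=2\lambda,\qquad a(i\gamma)=r.
\tag{5}
$$

The branch is chosen so that $a$ maps the upper half-plane onto the right half of the unit disc. There are two kinds of units.

- Locked units have $|\omega|\le1$. For them $|a|=1$ and $a+\bar a=2\lambda$.
- Drifting units have $|\omega|>1$. For them $\bar a=-a$ and $\lambda=-i\Omega$, where $\Omega=\mathrm{sgn}(\omega)\sqrt{\omega^2-1}$.

For $H\equiv1$ the flow multiplies $Y=(w-a)/(1+aw)$ by $q=e^{-\lambda t}$. The Taylor coefficients of $M_t(w)=\sum\mu_nw^n$ therefore satisfy, for $n\ge1$,

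$$
\mu_1=\frac{(1+a^2)^2q}{(1+a^2q)^2},\qquad
n\mu_n=-2\,\partial_t(-f)^n,\qquad f=\frac{a(1-q)}{1+a^2q}.
\tag{6}
$$

Here $|f|\le1$, because $-1/f$ is the pole of $M_t$.

### B. General consideration

The ensemble starts in the state $\Pi_a$. The first pulse is the time-$\varepsilon_0$ map of $\theta'=-\sin\theta$. It sends $Z$ to $(Z+\beta)/(1+\beta Z)$, where $\beta=\tanh(\varepsilon_0/2)$ [4]. Throughout the paper we assume $0<\Lambda|\beta|<1$ and apply this pulse at the angle

$$
\Theta_0=-\arccos(-\Lambda\beta),
$$

at which it leaves $|Z|=r$ unchanged. We call the resulting collective phase $\varphi_+$.

In the frame of the mean field, the pulse is an automorphism $P_0$ of the disc with $P_0(r)=r$ and $P_0(0)\ne0$. It thus has no fixed point on the unit circle. For weak pulses,

$$
P_0(w)=w+i\varepsilon_0\left[\tfrac12(1+w^2)-\Lambda w\right]+O(\varepsilon_0^2).
$$

After the pulse we still have $H\equiv1$. A time $\tau$ later the state is $\Pi_p$ with $p=M_\tau(P_0(a))$, and integrating (2) gives

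$$
\frac1{p-a}=\frac{e^{\lambda\tau}}{P_0(a)-a}+\frac{e^{\lambda\tau}-1}{2\lambda},\qquad
\partial_{\varepsilon_0}p\big|_{\varepsilon_0=0}=ia(\lambda-\Lambda)e^{-\lambda\tau}.
\tag{7}
$$

By (3), $\int gp^k\,d\omega=r^k$ for all $k\ge0$. So the entire phase distribution, summed over frequencies, is at all times that of a phase-shifted copy of the unperturbed rhythm.

The second pulse is $\theta\to\theta+\varepsilon_1s(\omega)h(\theta)$, where $h=\sum h_me^{im\theta}$ is a real trigonometric polynomial. Until Section III we take $s\equiv1$. We place this pulse at $t=0$, when the rhythm has phase $\varphi_1=\varphi_++\nu\tau$ and angle $\Theta_1$. In the frame of the mean field it reads

$$
P_1(w)=w\exp\Big(i\varepsilon_1s\sum_m c_mw^m\Big),\qquad c_m=h_me^{im\Theta_1}.
$$

As in [1], $\Delta$ is the asymptotic phase shift caused by this pulse, minus the shift it causes when applied alone at the phase $\varphi_1$. The latter experiment is obtained by replacing $p$ with $a$.

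Write the state after the pulse as $\Pi_p+\sigma_\omega$, where $\sigma_\omega$ has zero mass. The first part contributes $M_t(r;i\gamma)=:Re^{i\psi}$ to $H/K$. Thus

$$
H=K(R+E)e^{i\psi},\qquad
E(t)=e^{-i\psi}\int g\int M_t(w;\omega)\,\sigma_\omega(dw)\,d\omega .
\tag{8}
$$

Equation (2) at $\omega=i\gamma$ gives

$$
\dot R=-\gamma R+\tfrac K2(1-R^2)(R+\mathrm{Re}\,E),\qquad
\dot\psi=\frac{K(1+R^2)}{2R}\,\mathrm{Im}\,E,
\tag{9}
$$

with $R(0)=r$ and $\psi(0)=0$. With $\Theta=\chi+\psi$ we have $Z=(R+E)e^{i\Theta}$, so $(R,\Theta)$ is the oscillator (4) forced by $E$.

Suppose that $E$ is small in $L^1\cap L^\infty$ and tends to zero. The chain rule gives

$$
\dot\Phi-\nu=\mathrm{Re}[G(\Phi)E]+O\big(|E|^2+|E|\,|R-r|\big),\qquad
G=\gamma\Phi_R+\Phi_\Theta V_R-\frac ir\Phi_\Theta(V_\Theta+\Lambda),
$$

where $G$ is evaluated on the cycle. Hence $Z$ converges to the cycle, with the phase shift

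$$
\delta\varphi=\mathrm{Re}\int_0^\infty G(\varphi_1+\nu t)E(t)\,dt
+O\big(\|E\|_1^2+\|E\|_1\|E\|_\infty\big).
\tag{10}
$$

In Appendix A we solve (8) and (9), with the following result.

**Theorem 1.** *Let $s\equiv1$ and fix $\tau$. For sufficiently small $\varepsilon_1$ the asymptotic phase exists, and $\Delta=\varepsilon_1D(\tau)+O(\varepsilon_1^2)$, where*

$$
\begin{aligned}
D&=\mathrm{Re}\int_0^\infty G(\varphi_1+\nu t)J(t)\,dt,\\
J&=i\sum_{m\ge2}\bar c_m\sum_{n=1}^{m-1}n\int g\,\mu_n\,(\bar p^{\,m-n}-\bar a^{m-n})\,d\omega .
\end{aligned}
\tag{11}
$$

*The coefficient of $\varepsilon_0\varepsilon_1$, namely $D_1=\partial_{\varepsilon_0}D|_{\varepsilon_0=0}$, is obtained by differentiating under the integrals. The range of $\varepsilon_1$ and the constant in the remainder may depend on $\tau$.*

Only harmonics $m\ge2$ enter (11). Any bound $|\Delta|\le|\varepsilon_0\varepsilon_1|\,C(\tau)$ for weak pulses requires $C(\tau)\ge|D_1(\tau)|$.

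### C. Example: a Stuart-Landau rhythm

Let $V=V(R)$. Then $\Phi_\Theta=1$ and $\Phi_R=V'(r)/r$ on the cycle, so $G=(\Lambda/r)(V'(r)-i)$ is constant. Put

$$
W_\pm=\mathrm{Re}\Big[(1-iV'(r))\sum_{m\ge2}(m^3-m)\,h_m\,e^{im(\Theta_1\pm\pi/2)}\Big].
$$

**Theorem 2.** *Let $s\equiv1$ and $V=V(R)$. As $\tau\to\infty$, with $\varepsilon_0\neq0$ fixed in the first formula,*

$$
D(\tau)=-\frac{4\pi^3\gamma}{45\,r\Lambda}\,\frac{W_++W_-}{\tau^4}+o(\tau^{-4}),
\tag{12}
$$

$$
D_1(\tau)=-\frac{4\gamma}{3\pi r}\,\frac{W_+-W_-}{\tau^3}+o(\tau^{-3}).
\tag{13}
$$

The proof is in Appendix B. The numerators are periodic in $\tau$. The first is not identically zero if $h$ has an even harmonic $m\ge2$, and the second if $h$ has an odd harmonic $m\ge3$.

Both tails come from the units at the edges $\omega=\pm1$ of the locked band. The size of the tail (12) does not depend on $\varepsilon_0$. At long intervals, therefore, the correction is neither exponentially small nor proportional to the first pulse.

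### D. Example: a modified Stuart-Landau rhythm

Now suppose that $V$ is not constant on the cycle, as in the example of [1] with $b\ne0$. On the cycle $B(\varphi):=\Phi_\Theta=\nu/V$, and $\nu B'=-BV_\Theta$. Hence $\mathrm{Im}\,G=(\nu B'-\Lambda B)/r$ is not constant. The Fourier series $G=\sum G_je^{ij\varphi}$ thus has a nonzero coefficient with $j\neq0$.

Take $h=\cos(2\theta+\kappa)$ and put $c=e^{i(2\Theta_1+\kappa)}$. Then

$$
J=\frac{i\bar c}2\int g\,\mu_1(\bar p-\bar a)\,d\omega .
$$

For drifting units let $A=|a|$ and $y=(P_0(a)-a)/(1+aP_0(a))$, so that $|y|<1$ and

$$
p-a=(1+a^2)\sum_{k\ge1}a^{k-1}y^ke^{ik\Omega\tau}.
$$

Expanding $\mu_1$ in powers of $q$ and using $d\omega/d\Omega=(1-A^2)/(1+A^2)$, we obtain

$$
\int_{|\omega|>1}g\,\mu_1(\bar p-\bar a)\,d\omega=\sum_{k,l\ge1}\hat F_{kl}(lt-k\tau),\qquad
F_{kl}=l\,g\,\frac{(1-A^2)^4}{1+A^2}\,A^{2l-2}\,\overline{a^{k-1}y^k}.
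\tag{14}
$$

Here $\hat F(t)=\int F(\Omega)e^{i\Omega t}d\Omega$. This is a train of echoes at the times $k\tau/l$. Their shapes do not depend on $\tau$, and each can reset the collective phase.

**Theorem 3.** *Let $s\equiv1$, let $V$ be nonconstant on the cycle, and let $h=\cos(2\theta+\kappa)$. For fixed $\varepsilon_0\ne0$, as $\tau\to\infty$,*

$$
\begin{aligned}
D(\tau)&=\mathrm{Re}\Big[\frac{i\bar c}2X(\tau)\Big]+o(1),\\
X(\tau)&=\sum_{j\ne0}\ \sum_{k,l\ge1}\frac{2\pi}l\,G_je^{ij\varphi_+}F_{kl}\Big(-\frac{j\nu}l\Big)\,e^{ij\nu(1+k/l)\tau}.
\end{aligned}
\tag{15}
$$

*The series converges absolutely. For some $j\ne0$ and every sufficiently large integer $L$, the frequency $j\nu(1+1/L)$ occurs in $X$ with a nonzero coefficient. Consequently $\limsup_{\tau\to\infty}|D(\tau)|>0$, except for at most one value of $\kappa$ modulo $\pi$. Likewise $\limsup_{\tau\to\infty}|D_1(\tau)|>0$, with at most one exceptional $\kappa$ modulo $\pi$.*

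The proof is in Appendix B. The memory is held by the units whose beat frequency $\Omega$ is a rational multiple of $\nu$. They resonate with the rhythm but do not lock to it, because $V$ acts equally on all units.

Since $D$ is linear in $h$, the conclusion is generic. Among the pulse shapes of degree at most $d$, for any $d\ge2$, those with $D(\tau)\to0$ form a proper linear subspace.

## III. Pulses of fixed strength

Theorems 2 and 3 take the limit $\varepsilon_1\to0$ before $\tau\to\infty$. If the second pulse acts only on drifting units, both strengths can be kept fixed.

**Theorem 4.** *Fix $\varepsilon_0\neq0$ as above and $h=\cos(2\theta+\kappa)$. Let $s$ be smooth, with compact support in $\{|\omega|>1\}$. Then $\Delta$ exists for all $\tau$ and all $\varepsilon_1$ in a neighborhood of zero that does not depend on $\tau$. In each of the following cases there are constants $C_1,C_2>0$ such that the stated bounds hold for all sufficiently small $\varepsilon_1$.*

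*(a) Let $V$ be nonconstant on the cycle, and let $\kappa$ not be the exceptional value for $D$ in Theorem 3. If $0\le s\le1$ and $s=1$ on a sufficiently large compact subset of $\{|\omega|>1\}$, then*

$$
C_1|\varepsilon_1|\le\limsup_{\tau\to\infty}|\Delta|\le C_2|\varepsilon_1|.
$$

*(b) Let $V$ be constant. Let $s=s_0(\Omega-\Omega_0)$, where $s_0\not\equiv0$ is a fixed smooth function supported in $[0,1]$ and $\Omega_0$ is sufficiently large. Then*

$$
C_1\varepsilon_1^2\le\liminf_{\tau\to\infty}\Delta\le\limsup_{\tau\to\infty}\Delta\le C_2\varepsilon_1^2 .
$$

The proof is in Appendix C. Part (b) concerns the classical Kuramoto model at any coupling above threshold. There the linear effect of an echo averages out, but at second order the echo pulls the rhythm toward its own, higher, frequency.

## IV. Conclusion

The two-pulse law of [1] cannot be extended to a collective rhythm by reading $t_a$ as the relaxation time of the mean field. This is so even when the mean-field equation is exact until the second pulse, and the first pulse leaves no macroscopic trace other than a phase shift. There is no conflict with the finite-dimensional theory, since the ensemble has undamped degrees of freedom that the mean field does not show.

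The examples support the use of two pulses as a diagnostic, which was proposed in [1]. Identical units driven by independent Cauchy noise obey the same equation (4) [12]. In that ensemble our first pulse changes only the phase of the complete state, so $\Delta=0$. A nonzero $\Delta$ thus distinguishes frozen heterogeneity from such noise.

All the results concern infinite, noise-free ensembles and a specially timed first pulse. We have not proved Theorem 4 for $s\equiv1$, because our estimates near the edges of the locked band are not uniform in $\tau$.

## Appendix A: Existence of the asymptotic phase

We prove Theorem 1. Constants may depend on $\tau$. Solutions of (1) are unique by Gronwall's inequality, so it suffices to find a fixed point of (8) and (9).

Let $\mathcal X_n$ be the space of continuous functions on $t\ge0$ with the norm $\sup(1+t)^n|\cdot|$. For small $E\in\mathcal X_5$, Eq. (9) gives $R-r\in\mathcal X_5$ and $\psi-\psi_\infty\in\mathcal X_4$, because $R$ relaxes at the rate $r$. Hence $H=e^{i\psi_\infty}(1+u)$, where $\psi_\infty\in\mathbb R$ and $u\in\mathcal X_4$ are Lipschitz in $E$.

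**1. Deformation of the contour.** Put $F(w)=M_t(P_1(w))-M_t(w)$. For small $\varepsilon_1$, the map $P_1$ sends the annulus $1/3\le|w|\le1$ into the closed unit disc, and its inner circle into $|w|\le1/2$. Let $F_k(\omega)$ be the Laurent coefficients of $F$. Then

$$
\int M_t\,d\sigma_\omega=\sum_{k\ge0}F_kp^k+\sum_{k\ge1}F_{-k}\bar p^{\,k},\qquad
|F_{-k}|\le3^{-k}\max_{|w|=1/3}|F|.
$$

For $\mathrm{Im}\,\omega\ge0$ we have $|M_t'|\le\exp\int_0^t|H|$ on the closed disc. The first sum therefore converges uniformly to a bounded holomorphic function of $\omega$, and (3) applies to it.

For the second sum define, using the flow with $H\equiv1$,

$$
\tilde p(\omega)=\overline{M_\tau\big(P_0(-\overline{a(\omega)});\,\bar\omega\big)}.
$$

If $0\le\mathrm{Im}\,\omega\le\eta$, this flow satisfies $d|w|/dt\le\eta|w|+\frac12\big|1-|w|^2\big|$. So for a small $\eta=\eta(\tau)<\gamma$, the function $\tilde p$ is holomorphic in the strip, continuous up to its boundary, and bounded by $2$.

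For drifting units $\tilde p=\bar p$. For locked units $|\tilde p|=1$ and $|\tilde p-\bar p|\le C|a+\bar a|=2C\lambda$. Shifting the contour, we find that the double integral in (8) equals

$$
\sum_{k\ge0}F_k(i\gamma)r^k
+\int_{\mathbb R+i\eta}g\sum_{k\ge1}F_{-k}\tilde p^{\,k}\,d\omega
+\int_{-1}^1g\sum_{k\ge1}F_{-k}(\bar p^{\,k}-\tilde p^{\,k})\,d\omega .
\tag{A1}
$$

**2. Decay.** The matrix $T$ of the Möbius map $M_t$ solves

$$
\dot T=\frac12\begin{pmatrix}i\omega&H\\ \bar H&-i\omega\end{pmatrix}T,\qquad T(0)=I .
$$

Since $\det T=1$,

$$
F(w)=\frac{P_1(w)-w}{d(P_1(w))\,d(w)},\qquad d(w)=T_{21}w+T_{22}.
\tag{A2}
$$

For $H\equiv1$ the matrix is

$$
T^0=\frac{e^{\lambda t/2}}{1+a^2}\begin{pmatrix}a^2+q&a(1-q)\\a(1-q)&1+a^2q\end{pmatrix}.
$$

Put $N(t)=|T^0_{22}|$. On $\mathbb R+i\eta$ and at $i\gamma$, the modulus $|a|$ is bounded away from one, so $N\asymp e^{t\,\mathrm{Re}\lambda/2}\ge e^{\eta t/2}$. On $[-1,1]$,

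$$
N^2=1+\lambda^{-2}\sinh^2(\lambda t/2),\qquad N\asymp e^{\lambda t/2}\big(1+\min(t,1/\lambda)\big).
$$

On all three sets, $\|T^0\|\le CN$ and $N(t-t')N(t')\le C(1+t')N(t)$ for $0\le t'\le t$.

Consider Duhamel's equation for the field $1+u$, in the norm $\sup_t\|T\|/N$. Its integral operator has norm at most $C\int(1+t)|u|\,dt\le C\|u\|_{\mathcal X_4}$. The constant factor $e^{i\psi_\infty}$ only conjugates $T$ by a diagonal unitary matrix. Hence $T/N$ is Lipschitz in $E$, uniformly in $t$ and on the three sets.

For $E=0$ we have $|d(w)|=N|1+fw|$. This is at least $N/2$ for $|w|\le1/2$. At $\omega=i\gamma$, where $0\le f\le r$, it is at least $(1-r)N$ for $|w|\le1$. These bounds persist, with smaller constants, for small $E$.

By (A2), $N^2F/\varepsilon_1$ is thus bounded and Lipschitz in $(E,\varepsilon_1)$ wherever it is needed in (A1). The first two terms of (A1) decay exponentially. For the third, $|d\omega|=\lambda\,d\lambda/|\omega|$ gives

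$$
\int_{-1}^1\lambda N^{-2}\,d\omega\le C(1+t)^{-5}.
$$

**3. The fixed point.** On a small ball of $\mathcal X_5$, the map defined by (8) therefore has size and Lipschitz constant $O(\varepsilon_1)$. Its fixed point is $E=\varepsilon_1E_1+O(\varepsilon_1^2)$ in $\mathcal X_5$, where

$$
E_1=i\int g\int wM_t'(w)\sum_mc_mw^m\,\Pi_p(dw)\,d\omega
$$

is evaluated with $H\equiv1$.

Subtract the same expression with $a$ in place of $p$. The nonnegative powers of $w$ cancel by (3), since $p(i\gamma)=a(i\gamma)$. The negative powers give $J$, and (10) gives (11).

Finally, represent $J$ by the last two terms of (A1), taken to first order in $\varepsilon_1$. The derivatives of $p$ and $\tilde p$ in $\varepsilon_0$ are bounded, and $N^{-2}\le C(1+t)^{-2}$. Hence $|\partial_{\varepsilon_0}J|\le C(1+t)^{-2}$, which justifies the differentiation. ∎

## Appendix B: Long intervals between the pulses

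**Proof of Theorem 2.** As $t\to\infty$, $f^n\to a^n$ pointwise for $|\omega|<1$. For drifting units, $f^n$ is a power series in $e^{i\Omega t}$ with constant term $a^n$, so it converges weakly to $a^n$. By (6), the time integration in (11) replaces $n\mu_n$ with $-2(-a)^n$.

Take the complex conjugate inside the real part, and use $\int ga^n(p^{m-n}-a^{m-n})\,d\omega=0$. Since $-\bar a=a$ for drifting units, only the locked band remains:

$$
D=\frac{2\Lambda}r\,\mathrm{Re}\Big[(1-iV'(r))\sum_{m\ge2}c_m\sum_{n=1}^{m-1}
\int_{-1}^1g\,\big(a^n-(-\bar a)^n\big)\big(p^{m-n}-a^{m-n}\big)\,d\omega\Big].
\tag{B1}
$$

The integrand is bounded by $C\lambda|p-a|$.

First consider $\lambda\ge\lambda_0>0$. The evolution of $Y$ gives $|p-a|\le4e^{-\lambda_0\tau}/|P_0(a)+1/a|$. The function $P_0(a)+1/a$ is rational in $a$ and not identically zero. Its modulus is therefore below $e^{-\lambda_0\tau/2}$ only on a set of exponentially small measure. So this region contributes an exponentially small amount.

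On the band, $|P_0(a)-a|$ is bounded below. For small $\lambda_0$ and large $\tau$, the second term in the first formula of (7) thus dominates when $\lambda\le\lambda_0$. This gives

$$
|p-a|\le\frac{4\lambda}{e^{\lambda\tau}-1},\qquad
\tau(p-a)\to\frac{2\xi}{e^\xi-1}\quad\text{for }\lambda=\xi/\tau .
$$

Near $\omega=\pm1$ we have $a\to\pm i$, and the integrand of (B1) is asymptotic to

$$
-2g(1)\,n(m-n)(\pm i)^m\,\lambda\,(p-a).
$$

Now use $|d\omega|\sim\lambda\,d\lambda$ and dominated convergence, together with

$$
\int_0^\infty\frac{\xi^3\,d\xi}{e^\xi-1}=\frac{\pi^4}{15},\qquad
\sum_{n=1}^{m-1}n(m-n)=\frac{m^3-m}6,\qquad g(1)=\frac{\gamma}{\pi\Lambda^2}.
$$

This yields (12).

For $D_1$, differentiate (B1). By (7), $p-a$ is replaced near the edges by $\pm\Lambda e^{-\lambda\tau}(1+O(\lambda))$. Then $\int_0^\infty\lambda^2e^{-\lambda\tau}d\lambda=2\tau^{-3}$ yields (13). ∎

**Proof of Theorem 3.** For locked units $|\mu_1|=N^{-2}\le(1+t^2/4)^{-1}$, and $p\to a$ almost everywhere. Their contribution to $D$ tends to zero by dominated convergence.

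For drifting units, $y$ is a smooth function of $a$ on the closed segment $[-i,i]$. Indeed, at the endpoints $1+aP_0(a)=a(P_0(a)-a)\ne0$, and there $y=1/a$. We also have

$$
A=e^{-\operatorname{arsinh}|\Omega|},\qquad 1-A^2=2A|\Omega|,\qquad |da/d\Omega|\le A.
$$

It follows from (14) that $F_{kl}\in H^1(\mathbb R)$, with

$$
\|F_{kl}\|_2\le Cl(k+l)^{-9/2},\qquad \|F_{kl}'\|_2\le Cl(k+l)^{-7/2}.
$$

The Carlson-Beurling inequality $\|\hat F\|_1\le C\|F\|_2^{1/2}\|F'\|_2^{1/2}$ now gives

$$
\int_{\mathbb R}|\hat F_{kl}(lt-k\tau)|\,dt\le C(k+l)^{-4}.
$$

This bound is summable over $k,l$ and does not depend on $\tau$. We may therefore extend the time integral of every echo to the whole line, with a total error $o(1)$. Fourier inversion gives

$$
\int_{\mathbb R}e^{ij\nu t}\hat F_{kl}(lt-k\tau)\,dt=\frac{2\pi}l\,F_{kl}(-j\nu/l)\,e^{ij\nu k\tau/l}.
$$

Since $F_{kl}(0)=0$ and $\sum|G_j|<\infty$, this proves (15) and its absolute convergence.

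Choose $j\ne0$ with $G_j\ne0$ and $|j|$ minimal, and let $L\ge|j|$. Suppose that a term $(j',k,l)$ with $G_{j'}\neq0$ has the frequency $j\nu(1+1/L)$. Then $j'$ has the sign of $j$, and $|j|\le|j'|<|j|+1$. Hence $j'=j$ and $l=kL$.

As $L\to\infty$, the point $\Omega=-j\nu/(kL)$ approaches the edge where $a=a_*:=-i\,\mathrm{sgn}\,j$. By (14) and dominated convergence in $k$,

$$
L^4\sum_{k\ge1}\frac{2\pi}{kL}F_{k,kL}\Big(-\frac{j\nu}{kL}\Big)\longrightarrow
16\pi a_*\,g(1)(j\nu)^4e^{-2|j|\nu}\sum_{k\ge1}k^{-4}\ne0 .
$$

So these frequencies occur, and $X\not\equiv0$.

The function $\mathrm{Re}[ie^{-i\kappa}e^{-2i\Theta_1}X]$ is almost periodic in $\tau$, so it tends to zero only if it vanishes identically. If this happened for two values of $\kappa$ that are distinct modulo $\pi$, then $X$ would vanish.

For $D_1$ only $k=1$ occurs, and the factor $(1-A^2)\bar y$ in $F_{1l}$ is replaced by $\overline{ia(\lambda-\Lambda)}$. This is the conjugate of a polynomial in $a$, and it is nonzero for drifting units. The echoes now have $L^1$ norms $O(l^{-3})$, and the frequency $j\nu(1+1/L)$ comes from a single nonzero term. The rest of the proof is unchanged. ∎

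## Appendix C: Estimates uniform in the interval

We prove Theorem 4. Constants no longer depend on $\tau$.

**1. Function spaces.** Let $\mathcal I\not\ni0$ be a finite union of compact $\Omega$-intervals containing $\operatorname{supp}s$ in its interior. Let $\mathcal A$ be the Banach algebra of restrictions to $\mathcal I$ of Fourier transforms of finite measures, with the quotient norm. Then

$$
\|e^{i\Omega t}\|_{\mathcal A}=1,\qquad \|F\|_{\mathcal A}\le C\|F\|_{C^1}.
$$

If $F$ vanishes outside $\operatorname{supp}s$, multiplying an extension of $F$ by a fixed cutoff shows that $\|\hat F\|_1\le C\|F\|_{\mathcal A}$.

Let $\mathcal B$ be the Banach algebra of $\mathcal A$-valued functions of $t\geq0$ with integrable derivative, with the norm $\|F(0)\|_{\mathcal A}+\int\|\dot F\|_{\mathcal A}dt$. Write $F(t)=F(0)+\int_0^t\dot F$ and apply Fubini's theorem. For $F\in\mathcal B$ vanishing outside $\operatorname{supp}s$ and $l\ge1$, this gives

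$$
\int_0^\infty\Big|\int e^{il\Omega t}F(\Omega,t)\,d\Omega\Big|\,dt\le C\|F\|_{\mathcal B}.
\tag{C1}
$$

**2. The state after the pulse.** We use $Y$ as the coordinate on the circle. Before the second pulse, the density with respect to $|dY|/2\pi$ is

$$
1+2\,\mathrm{Re}\sum_{k\ge1}(\bar ye^{-i\Omega\tau}Y)^k,
$$

and $|y|\le\varrho<1$ on $\mathcal I$.

The pulse is a diffeomorphism that depends smoothly on $(\Omega,\varepsilon_1,\Theta_1)$. It turns the $k$th term into $e^{-ik\Omega\tau}$ times a function whose derivatives up to order three in $(\Omega,\varepsilon_1)$ are $O(k^3\varrho^k)$. Hence the density of $\sigma_\omega$ satisfies $\sigma=\varepsilon_1\sigma_1+O(\varepsilon_1^2)$ in $\mathcal A$, with $\sigma_1$ bounded, uniformly in $Y$ and $\tau$. It vanishes outside $\operatorname{supp}s$.

**3. The fixed point.** Let $E$ be small in $L^1$. In the frame rotating with $\psi$, Eq. (2) becomes

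$$
\dot w=i\omega w+\tfrac12(1-w^2)-i\dot\psi w+\tfrac12(v-\bar vw^2),\qquad v=K(R+E)-1.
\tag{C2}
$$

By (9), $R-r\in L^1\cap L^\infty$ and $\dot\psi,v\in L^1$ are Lipschitz in $E$.

The function $U_t=e^{-i\Omega t}Y(t)$ solves a Riccati equation whose coefficients have $\mathcal A$-norm at most $C(|\dot\psi|+|v|)$. By contraction in $\mathcal B$, $U$ is Lipschitz in $E$ and $\|U\|_{\mathcal B}\le1+C\|E\|_1$, uniformly in the initial point $Y$ on the circle.

Let $u=\sum_{l\ge0}u_l(\Omega)Y^l$ have coefficients that decay geometrically in $\mathcal A$. Its integral against the transported measure $g\sigma$, which has zero mass, is

$$
\langle u\rangle(t)=\sum_{l\ge1}\int e^{il\Omega t}\,g\,\frac\Omega\omega\,u_l
\oint U_t(Y)^l\,\sigma(\Omega,Y)\,\frac{|dY|}{2\pi}\,d\Omega .
$$

By (C1), for small $\|E\|_1$ both the $L^1$ norm of $\langle u\rangle$ and its Lipschitz constant in $E$ are $O(\varepsilon_1)$. Its supremum is also $O(\varepsilon_1)$. It tends to zero as $t\to\infty$, by the Riemann-Lebesgue lemma and the convergence of $U_t$.

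Equation (8) reads $E=\langle w\rangle$, with $w=a+(1+a^2)\sum_{l\ge1}a^{l-1}Y^l$. This map is a contraction for small $\varepsilon_1$, so the asymptotic phase exists. At the fixed point, $\langle u\rangle=\varepsilon_1\langle u\rangle_1+O(\varepsilon_1^2)$ in $L^1$, where

$$
\langle u\rangle_1=i\int gs\int w\,(u\circ M_t)'(w)\sum_mc_mw^m\,\Pi_p(dw)\,d\omega
$$

is evaluated with $H\equiv1$.

The inner integral is a smooth function of $\Omega$ and of the two angles $\Omega t$ and $\Omega\tau$. Its Fourier expansion writes $\langle u\rangle_1$ as a sum of terms $\hat F(lt-k\tau)$ with $l\ge1$ and $k\in\mathbb Z$, absolutely convergent in $L^1\cap L^\infty$. The terms with $k=0$ form the response to the second pulse alone. Those with $k<0$ vanish on $t>0$ as $\tau\to\infty$. Those with $k>0$ are the echoes, and they sum to

$$
\frac{i\bar c}2\int gs\,(u\circ M_t)'(0)\,(\bar p-\bar a)\,d\omega .
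\tag{C3}
$$

**4. Proof of (a).** Equations (10) and (C3) give

$$
\Delta=\varepsilon_1\mathrm{Re}\Big[\frac{i\bar c}2X_s(\tau)\Big]+O(\varepsilon_1^2)+o(1),
$$

where $X_s$ is the series (15) with $sF_{kl}$ in place of $F_{kl}$. By absolute convergence, $X_s\to X$ uniformly as the set $\{s=1\}$ exhausts $\{|\omega|>1\}$. The almost periodic coefficient of $\varepsilon_1$ is thus not identically zero once this set is large enough. This proves (a).

**5. Proof of (b).** Now $\delta\varphi=\psi(\infty)$. Put

$$
x=R-r,\qquad S=\langle2\ln(1+aw)\rangle,\qquad m_j=\Big\langle\frac{a^jY}{1+a^2}\Big\rangle .
$$

Since $1+aw=(1+a^2)/(1-aY)$, Eq. (C2) gives the exact identity

$$
\dot S=-E-2i\dot\psi\,m_1-vm_2-\bar v(E-m_0).
$$

By (9), $\dot\psi=[\Lambda/r-\gamma x/r^2+O(x^2)]\,\mathrm{Im}\,E$. Integrating, and using $S(\infty)=0$, we get

$$
\delta\varphi=\frac\Lambda r\,\mathrm{Im}\,S(0)+\varepsilon_1^2Q+O(\varepsilon_1^3),
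$$

$$
Q=-\int_0^\infty\Big\{\frac\Lambda r\,\mathrm{Im}\big[2i\dot\psi\,m_1+vm_2+\bar v(E-m_0)\big]+\frac\gamma{r^2}\,x\,\mathrm{Im}\,E\Big\}\,dt .
$$

In $Q$, and from here on, each quantity stands for its first-order coefficient in $\varepsilon_1$. Thus

$$
\dot\psi=\frac\Lambda r\,\mathrm{Im}\,E,\qquad \dot x=-rx+\gamma\,\mathrm{Re}\,E,\qquad v=K(x+E).
$$

The remainder $O(\varepsilon_1^3)$ is uniform in $\tau$, because each factor is $O(\varepsilon_1)$ in $L^\infty$ and is approximated to $O(\varepsilon_1^2)$ in $L^1$.

Subtract the response to the second pulse alone and let $\tau\to\infty$. The difference of the values $S(0)$ tends to zero, since it consists of the terms of step 2 with factors $e^{\mp ik\Omega\tau}$, $k\geq1$. In $Q$, the products of the one-pulse response with the echoes also tend to zero. Up to $o(1)$, what remains is $Q$ evaluated on the echoes (C3) over the whole time axis.

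In (C3), the factor $(u\circ M_t)'(0)$ equals $\mu_1$ for $E$ and $a^je^{i\Omega t}$ for $m_j$. On the support of $s$,

$$
a=\frac i{2\Omega_0}+O(\Omega_0^{-2}),\qquad y=P_0(0)+O(\Omega_0^{-1}).
$$

Define the leading echo

$$
z(t)=\frac{i\bar c}2\,\overline{P_0(0)}\int gs\,e^{i\Omega(t-\tau)}\,d\omega .
$$

Its norm $\|z\|_2$ is positive and does not depend on $\tau$. By Plancherel's theorem, the $(k,l)$ echo of $E$ has $L^2$ norm at most $Cl(\max A)^{k+2l-3}\|z\|_2$, and its frequencies are at least $\Omega_0$. The echoes of $m_j$ are estimated in the same way. With errors measured in $L^2$ relative to $\|z\|_2$, we obtain

$$
E=z+O(\Omega_0^{-1}),\qquad
m_1=\frac{iz}{2\Omega_0}+O(\Omega_0^{-2}),\qquad
x=\frac{\gamma\,\mathrm{Im}\,z}{\Omega_0}+O(\Omega_0^{-2}),
$$

while $m_2$ and $E-m_0$ are $O(\Omega_0^{-2})$.

Since $z$ has only positive frequencies, $\|\mathrm{Im}\,z\|_2^2=\frac12\|z\|_2^2$. The contribution of the echoes to $Q$ is therefore

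$$
\frac{\Lambda^2-\gamma^2}{r^2\Omega_0}\,\|\mathrm{Im}\,z\|_2^2+O(\Omega_0^{-2})\|z\|_2^2
=\frac{\|z\|_2^2}{2r^2\Omega_0}\big(1+O(\Omega_0^{-1})\big).
$$

This is positive for large $\Omega_0$. Fixing such an $\Omega_0$ and then taking $\varepsilon_1$ small proves (b). ∎

## References

[1] G. P. Krishnan, M. Bazhenov, and A. Pikovsky, *Multi-pulse phase resetting curves*, arXiv:1306.1010 (2013).

[2] V. Klinshov, S. Yanchuk, A. Stephan, and V. Nekorkin, *Phase response function for oscillators with strong forcing or coupling*, arXiv:1703.05611 (2017).

[3] D. Wilson and B. Ermentrout, J. Math. Biol. **76**, 37 (2018).

[4] Z. Levnajić and A. Pikovsky, Phys. Rev. E **82**, 056202 (2010).

[5] K. M. Hannay, V. Booth, and D. B. Forger, Phys. Rev. E **92**, 022923 (2015).

[6] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[7] E. Ott, J. H. Platig, T. M. Antonsen, and M. Girvan, *Echo phenomena in large systems of coupled oscillators*, arXiv:0807.4499 (2008).

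[8] T. Chen, M. R. Tinsley, E. Ott, and K. Showalter, Phys. Rev. X **6**, 041054 (2016).

[9] H. Dietert, B. Fernandez, and D. Gérard-Varet, Commun. Pure Appl. Math. **71**, 953 (2018).

[10] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos **19**, 043104 (2009).

[11] J. Guckenheimer, J. Math. Biol. **1**, 259 (1975).

[12] R. Tönjes and A. Pikovsky, Phys. Rev. E **102**, 052315 (2020).
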